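# A note on the Shape of Center-Outward Quantile Regions: Sharp Conditions for Lighthouse Convexity and Finite Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Barrio, González-Sanz and Hallin showed that a ray escapes from each boundary point of a center-outward quantile region. We determine when this ray can be widened to a cone. The setting is dimension $d\ge2$, with a quantile function that is a homeomorphism from the punctured ball into the interior of the support, as it is for every positive continuous density on $\mathbb R^d$. If the density is positive and Dini continuous, every region is lighthouse convex. If it is square Dini continuous, every contour has finite area and an exterior cone at almost every point. Both conditions are sharp among moduli with $\omega(\sqrt t)\le C\omega(t)$. Without the first, every contour can contain a point from which only one ray escapes. Without the second, a contour can have infinite area and only one escaping ray for almost every sign. The square Dini result rests on an estimate for Monge–Ampère equations along hypersurfaces.

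*Keywords:* Optimal transportation; Monge–Ampère equation; quantile contours; lighthouse convexity; Dini conditions.

## 1. Introduction: how convex is a center-outward quantile region?

Let $d\ge 2$, and write $\mathbb B$ and $\mathbb S$ for the open unit ball and the unit sphere of $\mathbb R^d$. The spherical uniform distribution $\mathrm U_d$ on $\mathbb B$ has density $\varrho_d(u)$ proportional to $|u|^{1-d}$. By McCann's theorem [16], every probability measure $\mathrm P$ on $\mathbb R^d$ is the image of $\mathrm U_d$ under the gradient $Q=\nabla\psi$ of a convex function. This is the *center-outward quantile function* of [4, 10]. The quantile region and contour of order $\tau\in(0,1)$ are
$$\mathcal R_\tau=\partial\psi(\tau\bar{\mathbb B}),\qquad \mathcal C_\tau=\partial\psi(\tau\mathbb S),$$
and $s\in\mathbb S$ is the *sign* of the point $Q(\tau s)$.

Let $\mathrm P$ have a density $p$ that is positive on an open set $\mathcal X$ and zero elsewhere. We call $\mathrm P$ *regular* if $\psi$ is differentiable on $\mathbb B\setminus\{0\}$ and $Q$ maps this set injectively into $\mathcal X$. Figalli [9] proved regularity when $\mathcal X=\mathbb R^d$ and $p$, $1/p$ are locally bounded. Del Barrio, González-Sanz and Hallin [6] studied convex $\mathcal X$, with $p$ and $1/p$ bounded on its bounded subsets. Wang and Li [18] recently showed that, in that setting, regularity holds precisely when the median lies in $\mathcal X$. This is automatic for $d\le3$ but can fail for $d\ge4$, so we take regularity as a hypothesis.

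Those results are topological. The geometric statement in [6] is Lemma 3.4: the ray from $Q(\tau s)$ in direction $s$ never meets $\mathcal R_\tau$ again. It is presented there as the zero-angle limit of *lighthouse convexity*, an exterior cone condition used in set estimation [5]. It is natural to ask whether the angle can be made positive, and whether the contours have finite area.

This note answers both questions in terms of the modulus of continuity $\omega$ of $p$. Call a point of a contour a *pinhole* if every ray from it, other than the one found in [6], meets the region again arbitrarily close to that point. For regular $\mathrm P$, Theorem 2.7 identifies two thresholds. The counterexamples assume that $\omega(\sqrt t)\le C\omega(t)$.

- If $\int_0^1\omega(t)\,dt/t<\infty$, all regions are lighthouse convex. Otherwise, an arbitrarily small perturbation of a Gaussian density, with modulus $\omega$, has a pinhole on *every* contour.
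- If $\int_0^1\omega(t)^2\,dt/t<\infty$, *every* contour has finite area and exterior cones at almost all of its points. Otherwise, a contour of any prescribed order can have infinite area and a pinhole for almost every sign.

When $\omega(t)$ behaves like $(\log 1/t)^{-a}$, the thresholds are $a=1$ and $a=1/2$.

The sufficiency of the Dini condition is a short consequence of known $C^2$ estimates [11]. The other three assertions appear to be new. Caffarelli's $W^{2,p}$ estimates [1] and their recent sharp form [14] integrate over open sets, so they only give information on almost every contour. Theorem 2.3 shows that, under a square Dini condition, second-order bounds are integrable to every power on each individual $C^2$ hypersurface. Its proof combines Caffarelli's perturbation method with a martingale and an iteration of John–Nirenberg type.

Two ideas come from planar quasiconformal theory. Square Dini conditions for absolute continuity on a curve go back to Carleson [3]. Kovalev and Onninen [12, 13] showed that solutions of the reduced Beltrami equation can have infinite variation on a line, and related the images of lines to Zygmund functions. In our problem the map must be a gradient with a continuous Jacobian. Proposition 2.5 provides such maps. It also shows that every star body with a Zygmund radial function is a quantile region of a distribution in Figalli's class.

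Section 2 contains the estimate, the constructions and the main result. Section 3 gives some further consequences.

## 2. Regularity and shape of center-outward quantile contours

### 2.1 Escape directions

We write $B_r(z)$ for open balls, $B_r=B_r(0)$, and $\|\cdot\|$ for the operator norm. Monge–Ampère equations are understood in the Alexandrov sense; the standard facts we use about them are in [8].

If $\mathrm P$ is regular, then $\psi$ is strictly convex, $Q$ is continuous off the origin, and $\mathcal C_\tau$ is the boundary of $\mathcal R_\tau$. Since $\mathrm P(Q(A))=\mathrm U_d(A)$ for Borel $A\subset\mathbb B\setminus\{0\}$,
$$\det D^2\psi=\varrho_d/(p\circ Q)\quad\text{in }\mathbb B\setminus\{0\}.\tag{2.1}$$

A *modulus* is a bounded nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. Put $[g]_\omega=\sup_{x\ne y}|g(x)-g(y)|/\omega(|x-y|)$, and write $g\in C^\omega_{\rm loc}$ if this is finite on compact subsets of the domain. Let $\mathcal P_\omega$ be the class of regular $\mathrm P$ with $p\in C^\omega_{\rm loc}(\mathcal X)$. The Dini and square Dini conditions are
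$$(\mathrm D_1)\quad\int_0^1\frac{\omega(t)}t\,dt<\infty,\qquad\qquad(\mathrm D_2)\quad\int_0^1\frac{\omega(t)^2}t\,dt<\infty .$$
We call $\omega$ *logarithmic* if $\omega(\sqrt t)\le C\omega(t)$ for $t\le1$. Iterating this inequality gives, for all $a,b>0$,
$$t^a+\omega(bt^a)\le C_{a,b}\,\omega(t),\qquad 0<t\le1.\tag{2.2}$$

Let $x=Q(\tau s)$. A unit vector $e$ *escapes* at $x$ if $x+te\notin\mathcal R_\tau$ for all $t>0$. We call $x$ a *lighthouse point* if its escaping directions contain a spherical cap of positive radius. The region is *lighthouse convex* if this holds on all of $\mathcal C_\tau$ with a common radius. We call $x$ a *pinhole* if, for every unit $e\ne s$, there are arbitrarily small $t>0$ with $x+te\in\mathcal R_\tau$. A pinhole admits no exterior cone, even of finite height.

Set $E_\psi(u',u)=\psi(u')-\psi(u)-\langle\nabla\psi(u),u'-u\rangle$. Given $r_0>0$, let $\Theta_\psi(u)$ be the least $\Theta\in[1,\infty]$ such that
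$$\Theta^{-1}|u'-u|^2\le E_\psi(u',u)\le\Theta|u'-u|^2\quad\text{for }|u'-u|\le r_0.\tag{2.3}$$

**Lemma 2.1.** *Let $\mathrm P$ be regular and $r_0<\min(\tau,1-\tau)$. There is $c>0$ such that, for all $s\in\mathbb S$, the direction $s$ and all unit vectors $e$ with $|e-s|<c\,\Theta_\psi(\tau s)^{-2}$ escape at $Q(\tau s)$.*

*Proof.* Let $u=\tau s$, $u'\in\tau\bar{\mathbb B}\setminus\{u\}$ and $x'\in\partial\psi(u')$. Let $e'$ be the unit vector pointing from $Q(u)$ to $x'$. Strict convexity gives $\langle e',u'-u\rangle>0$, whereas $\langle s,u'-u\rangle\le0$. Hence $e'\ne s$; this is the argument of [6]. By compactness, $|e'-s|$ is bounded below when $|u'-u|\ge r_0/2$.

Suppose $h=|u'-u|\le r_0/2$ and $\Theta=\Theta_\psi(u)<\infty$. The convex function $E_\psi(\cdot,u)$ lies between $0$ and $4\Theta h^2$ on $B_h(u')$, so
$$|Q(u')-Q(u)|\le4\Theta h.\tag{2.4}$$
Also $\langle Q(u')-Q(u),u'-u\rangle\ge E_\psi(u',u)\ge h^2/\Theta$. Thus $\langle e'-s,u'-u\rangle\ge h/(4\Theta^2)$, and $|e'-s|\ge1/(4\Theta^2)$. ∎

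### 2.2 An estimate for Monge–Ampère equations on hypersurfaces

Constants in this subsection depend only on $d$ unless stated otherwise. Suppose that $\det D^2v=f$ and $|v-q|\le\varepsilon r^2$ in $B_r(z)$, where $q$ is a quadratic polynomial whose Hessian $A$ satisfies $\|A-\mathrm{Id}\|\le3/4$. The *normalization* of $v$ at $z'\in B_{r/2}(z)$ is
$$\tilde v(y)=(4/r)^2\,(v-\ell)(z'+Ly),\qquad L=\tfrac r4A^{-1/2},\tag{2.5}$$
where $\ell$ is the affine function tangent to $q$ at $z'$. We have $\|L\|\le r/2$ and, in $B_1$,
$$\big|\tilde v-|y|^2/2\big|\le16\varepsilon,\qquad \det D^2\tilde v=f(z'+Ly)/\det A.$$

The next lemma is Caffarelli's perturbation step [1]. We include the proof because we need the linear dependence on the errors.

**Lemma 2.2.** *There are $\eta_0,C_0>0$ and $\mu\le1/100$, with $1/\mu\in\mathbb N$, such that the following holds. In the situation above, let $v$ be convex and $C^1$, let $f$ be continuous with $|\log(f/\det A)|\le\delta$, and let $\varepsilon+\delta\le\eta_0$. Then, for every $z'\in B_{r/2}(z)$:*

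*(a) there is a quadratic polynomial $q'$ with $\det D^2q'=f(z')$, $\|D^2q'-A\|\le C_0(\varepsilon+\delta)$, and $|v-q'|\le(\varepsilon/32+C_0\delta)(\mu r)^2$ in $B_{\mu r}(z')$;*

*(b) $|\nabla v(z')-\nabla q(z')|\le C_0(\varepsilon+\delta)r$.*

*Proof.* Let $v_0$ be the normalization at $z'$, with right-hand side $f_0$. The set $S=\{v_0<1/4\}$ satisfies $B_{1/2}\subset S\Subset B_1$. Solve $\det D^2w=f_0(0)$ in $S$ with $w=1/4$ on $\partial S$. Comparing $v_0-1/4$ with multiples of $w-1/4$ gives $|v_0-w|\le C\delta$.

The interior estimates for a constant right-hand side give $\|w\|_{C^4(B_{1/3})}\le C$ and $D^2w\ge\mathrm{Id}/C$ in $B_{1/3}$. Hence $w-|y|^2/2$ solves a uniformly elliptic linear equation with coefficients bounded in $C^2$ and constant right-hand side $\log f_0(0)$. By the Schauder estimates,
$$\|w-|y|^2/2\|_{C^3(B_{1/4})}\le C(\varepsilon+\delta).$$
The second-order Taylor polynomial of $w$ at $0$ therefore has coefficients within $C(\varepsilon+\delta)$ of those of $|y|^2/2$. It differs from $v_0$ by at most $C\delta+C(\varepsilon+\delta)|y|^3$ in $B_{1/4}$. Undoing the normalization and choosing $\mu$ small proves (a).

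For (b), construct $v_{j+1}$ from $v_j$ as follows. Apply (a) on $B_1$, with $q=|y|^2/2$ and $z'=0$, to obtain $q_j'$. Then normalize at $0$, using $q'_j$ and $r=\mu$. The right-hand sides satisfy $|\log f_j|\le2\delta$, and the errors satisfy $\varepsilon_{j+1}\le\varepsilon_j/2+C\delta$. After decreasing $\eta_0$, the construction continues indefinitely, with $\varepsilon_j\le C(\varepsilon+\delta)$. Moreover,
$$\nabla v_j(0)=\nabla q_j'(0)+\tfrac\mu4(D^2q_j')^{1/2}\,\nabla v_{j+1}(0).$$
Here $|\nabla q'_j(0)|\le C(\varepsilon+\delta)$, and $|\nabla v_j(0)|\le1$ by convexity. Iterating gives $|\nabla v_0(0)|\le C(\varepsilon+\delta)$, which is (b). ∎

**Theorem 2.3.** *Let $\psi$ be strictly convex on an open convex set $\Omega$. Let $\Gamma\subset\Omega$ be a compact $C^2$ hypersurface without boundary, and let $r_0<\operatorname{dist}(\Gamma,\partial\Omega)$. Suppose that $\det D^2\psi=f$ near $\Gamma$, with $f>0$ and $f\in C^\omega_{\rm loc}$. Under $(\mathrm D_2)$,*
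$$\int_\Gamma\Theta_\psi^{\,n}\,d\mathcal H^{d-1}<\infty\quad\text{for every }n\in\mathbb N.$$
*Under $(\mathrm D_1)$, $\Theta_\psi$ is bounded on $\Gamma$.*

*Proof.* By [2], $\psi$ is $C^1$ near $\Gamma$. Put $m=d-1$ and let $\eta>0$ be small. Call a pair $(v,\Sigma)$ *flat* if the following conditions hold.

1. The function $v$ is convex and $C^1$ on $B_1$, and $|v-|y|^2/2|\le\eta$.
2. We have $\det D^2v=f_v$, with $|\log f_v|\le\eta^2$ and $\sum_{k\ge0}o_k^2\le\eta^4$. Here $o_k$ is the supremum of $|\log f_v(y)-\log f_v(y')|$ over $y,y'\in B_1$ with $|y-y'|\le\mu^k$.
3. The set $\Sigma$ is a compact $C^2$ hypersurface without boundary through $0$, of reach at least $1/\eta$. That is, $\operatorname{dist}(y'-y,T_y\Sigma)\le\eta|y'-y|^2/2$ for all $y,y'\in\Sigma$.

For a flat pair, $\Theta_v$ is taken with $r_0=1/4$. After a rotation, $\Sigma\cap B_1$ lies in a graph $\gamma(y)=(y,b(y))\in\Sigma$, $|y|<1$, with $b(0)=0$, $\nabla b(0)=0$ and $\|D^2b\|\le2\eta$.

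*Step 1: stopped cubes.* Let $a=1/(4d)$ and $I_0=[-a,a]^m$. Divide $I_0$ repeatedly into congruent closed cubes, with ratio $\mu$. If $I$ has generation $k$ and $z_I$ is the image of its center under $\gamma$, then $\gamma(I)\subset B_{\mu^k/4}(z_I)$.

We attach quadratic polynomials $q_I$, with Hessians $A_I$, to some of these cubes, starting from $q_{I_0}=|y|^2/2$. If $\|A_I-\mathrm{Id}\|>1/2$, we call $I$ *stopped* and discard its descendants. Otherwise, Lemma 2.2(a) with $z'=z_{I'}$ defines $q_{I'}$ for each child $I'$. Put
$$\delta_0=\eta^2,\qquad\delta_k=o_k\ \ (k\ge1),\qquad\varepsilon_0=\eta,\qquad\varepsilon_{k+1}=\varepsilon_k/32+C_0\delta_k.$$
Then
$$\sum_k(\varepsilon_k+\delta_k)^2\le C\eta^2,\qquad16\varepsilon_k\le\eta\ \ (k\ge1).\tag{2.6}$$
By induction, every retained cube of generation $k$, stopped or not, satisfies the hypotheses of Lemma 2.2 on $B_{\mu^k}(z_I)$ with errors $\varepsilon_k,\delta_k$.

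*Step 2: few cubes are stopped.* With $\nu$ the outer normal of $I$, define the $d\times m$ matrix
$$M_I=\frac1{|I|}\int_{\partial I}(\nabla v\circ\gamma)\otimes\nu .$$
Interior faces cancel, so $M_I$ is the average of $M_{I'}$ over the children of $I$. These matrices therefore form a martingale on $I_0$, which we freeze on stopped cubes.

For a retained cube of generation $k$, Lemma 2.2(b) and the divergence theorem give
$$M_I=A_I\,\frac1{|I|}\int_ID\gamma+O(\varepsilon_k+\delta_k).$$
The $k$th increment of the martingale is thus at most $C(\varepsilon_k+\delta_k+\varepsilon_{k+1}+\delta_{k+1}+\eta\mu^k)$. By orthogonality and (2.6), the martingale stays within $C\eta$ of $M_{I_0}$ in $L^2(I_0)$.

Let $J:\mathbb R^m\to\mathbb R^d$ be the inclusion. Then $M_I=A_IJ+O(\eta)$ and $M_{I_0}=J+O(\eta)$. The only symmetric matrix with $AJ=J$ and $\det A=1$ is the identity. On a stopped cube we have $1/2<\|A_I-\mathrm{Id}\|\le3/4$ and $|\log\det A_I|\le\eta^2$. Compactness therefore gives $|M_I-M_{I_0}|\ge c$ for small $\eta$. By Chebyshev's inequality,
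$$\sum_{I\text{ stopped}}|I|\le C\eta^2.\tag{2.7}$$

*Step 3: iteration.* Let $I$ be retained, of generation $k$, and let $z\in\gamma(I)$. For $|y-z|\le\mu^k/4$, Lemma 2.2(b) gives
$$\big|E_v(y,z)-\tfrac12\langle A_I(y-z),y-z\rangle\big|\le C\eta\mu^{2k}.$$
The eigenvalues of $A_I$ lie in $[1/4,7/4]$. For small $\eta$, the inequalities (2.3) thus hold with $\Theta=10$ when $\mu^{k+1}/4\le|y-z|\le\mu^k/4$. In particular, $\Theta_v(z)\le10$ if $z\in\gamma(I_0)$ lies over no stopped cube.

Now let $I$ be stopped, so that $k\ge1$. Normalize at a point $z'\in\gamma(I)$, using $q_I$ and $r=\mu^k$, and put $\tilde\Sigma=L^{-1}(\Sigma-z')$. The pair $(\tilde v,\tilde\Sigma)$ is again flat:

- Condition 1 follows from (2.6).
- Condition 2 holds because $o_k\le\eta^2$ and $L$ is a contraction.
- Condition 3 holds because its constant is multiplied by at most $\|L^{-1}\|\|L\|^2\le2\mu^k$.

The set $\gamma(I)$ is covered by at most $C$ sets of the form $z'+L(\tilde\Sigma\cap B_a)$. If $z=z'+L\tilde z\in\gamma(I)$ lies in one of them, then
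$$\Theta_v(z)\le\max\{10,\,4\Theta_{\tilde v}(\tilde z)\}.$$
Indeed, distances at least $\mu^{k+1}/4$ are handled by $I$ and its ancestors, and smaller ones by $\tilde v$.

Let $\beta_N$ be the supremum, over flat pairs, of $\mathcal H^m\{z\in\Sigma\cap B_a:\Theta_v(z)>10\cdot4^N\}$. Since $\|L\|^m\le C|I|$, (2.7) gives $\beta_{N+1}\le C\eta^2\beta_N$. Also $\beta_0\le C$. Given $n$, choose $\eta$ with $C\eta^24^n<1$. Then $\Theta_v^n$ is integrable on $\Sigma\cap B_a$ for every flat pair.

*Step 4: reduction to flat pairs.* Fix $u_0\in\Gamma$. By strict convexity, the sections $\{E_\psi(\cdot,u_0)<h\}$ shrink to $u_0$ as $h\to0$. Put such a section in John position, and scale $E_\psi(\cdot,u_0)-h$ so that its right-hand side is $f/f(u_0)$. By Alexandrov's estimate, the minimum point is at distance at least $c$ from the boundary.

By comparison, this function differs by $o(1)$, as $h\to0$, from the solution of $\det D^2w=1$ with the same boundary values. That solution has universal $C^3$ bounds and a uniformly positive Hessian near the minimum point. Zoom in at that point by a fixed large factor, normalize the Hessian of $w$, subtract an affine function, and then take $h$ small. We obtain $v_0$ satisfying Condition 1, with $f_{v_0}(0)=1$ and $|\log f_{v_0}|\le\eta^2$.

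Form the sequence $v_j$ from the proof of Lemma 2.2(b), transforming $\Gamma$ along with it. These properties persist. Each step at least doubles the reach, and the new $o_k$ is at most the old $o_{k+1}$. Since $\sum o_k^2<\infty$ by $(\mathrm D_2)$, the pair is flat after finitely many steps.

For $u$ near $u_0$, the ratio $E_\psi(u',u)/|u'-u|^2$ is bounded above and below when $|u'-u|\le r_0$ stays away from zero. Step 3 therefore makes $\Theta_\psi^n$ integrable near $u_0$, and compactness of $\Gamma$ proves the first assertion.

Under $(\mathrm D_1)$ we can also arrange $\sum o_k\le\eta^2$. Then $\|A_I-\mathrm{Id}\|\le C\eta$ throughout, no cube is stopped, and $\Theta_v\le10$ on $\Sigma\cap B_a$. ∎

### 2.3 Two constructions

The first construction makes every positive definite matrix of a given determinant appear as a blow-up of $Q$. This happens on a set that meets all the spheres $\tau\mathbb S$.

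**Proposition 2.4.** *Let $\omega$ be logarithmic and fail $(\mathrm D_1)$. Let $\mathrm P_*$ be regular, with density $p_*$ smooth and positive on $\mathcal X$, and let $0<\kappa<1$. There is a regular $\mathrm P$, with $|p-p_*|\le\kappa p_*$ and $[p-p_*]_\omega\le\kappa$, such that $\mathcal C_\tau$ contains a pinhole for every $\tau\in(0,1)$.*

*Proof.* By (2.1) and [1, 2], the potential $\psi_*$ of $\mathrm P_*$ is smooth off the origin, with positive definite Hessian. We first modify it near a point $z_0$ of a fixed compact annulus in $\mathbb B\setminus\{0\}$, at a small scale $r$. Constants may depend on the annulus, $\mathrm P_*$ and $\omega$, but not on $z_0$ or $r$.

*Step 1: a sequence of Hessians.* Put
$$r_k=1000^{-k}r,\qquad\varepsilon_k=\sqrt r\,\omega(2^{-k}r_k),\qquad A_0=D^2\psi_*(z_0).$$
Then $\varepsilon_k\downarrow0$ and $\sum\varepsilon_k=\infty$, and we may assume $\varepsilon_0\le1/100$. Let $\mathcal M$ be the set of positive definite matrices with determinant $\det A_0$. Choose $A_k\in\mathcal M$ with
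$$\|A_k^{-1/2}A_{k+1}A_k^{-1/2}-\mathrm{Id}\|\le\varepsilon_k,$$
so that every element of $\mathcal M$ is a limit point of $(A_k)$. This is possible because $\mathcal M$ is a connected manifold and, as $\sum\varepsilon_k=\infty$, any compact smooth path in it can be traversed in finitely many steps from any starting index. Note that $\|A_k^{\pm1}\|\le C2^k$.

*Step 2: cells.* Write $|y|_k=|A_k^{1/2}y|$. A cell of generation $k$ with center $z$ is the ellipsoid $\{|u-z|_k\le r_k\}$. To it we attach
$$n=z/|z|,\qquad w=|A_k^{-1/2}n|,\qquad J_k(z)=\big[\,|z|-r_kw/8,\ |z|+r_kw/8\,\big].$$
We start from one cell centered at $z_0$.

Given a cell, let $\xi=A_k^{-1}n/w$ and choose $\zeta\perp n$ with $|\zeta|_k=1$. The vectors $\xi,\zeta$ are orthonormal for $|\cdot|_k$, and $\langle n,\xi\rangle=w$. The children of the cell have centers
$$z^j=z+r_{k+1}\big(\tfrac j8\,\xi+3[j]\,\zeta\big),\qquad|j|\le1000,$$
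where $[j]\in\{0,\dots,23\}$ is the residue of $j$ modulo $24$. In the norm $|\cdot|_k$, these centers are at least $3r_{k+1}$ apart and within $r_k/5$ of $z$. The children are therefore disjoint and lie in $\{|u-z|_k\le r_k/4\}$.

Put $\Delta=r_{k+1}w/8$. We have $w\ge c2^{-k/2}$ and $|z^j-z|\le C2^{k/2}r_k$. It follows that $|z^j|=|z|+(j+O(r))\Delta$, and that $J_{k+1}(z^j)$ has half-length at least $(0.99-O(r))\Delta$. For small $r$, the intervals of the children thus cover $J_k(z)$. Consequently, for every $\tau\in J_0(z_0)$, some point of $\tau\mathbb S$ lies in a cell of every generation.

*Step 3: the potential.* Fix a smooth cutoff $\chi$, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Choose a constant $\Lambda$ such that the first cell lies in $B_{\Lambda r/2}(z_0)$, and let $B=B_{\Lambda r}(z_0)$. With $q$ the second-order Taylor polynomial of $\psi_*$ at $z_0$, put
$$\psi_0=\psi_*+\chi\Big(\frac{|u-z_0|}{\Lambda r}\Big)(q-\psi_*).$$
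On $B$ we have $D^2\psi_0=A_0+O(r)$ and $D^3\psi_0=O(1)$. Next define
$$\psi_{k+1}=\psi_k+\frac12\sum_z\chi\Big(\frac{|u-z|_k}{r_k}\Big)\big\langle(A_{k+1}-A_k)(u-z),u-z\big\rangle,$$
where the sum runs over the centers of generation $k$.

By induction, $D^2\psi_k=A_k$ on the cells of generation $k$. In the variable $A_k^{1/2}(u-z)/r_k$, each summand is $r_k^2$ times a function of $C^3$ norm $O(\varepsilon_k)$. Hence $D^2\psi_k\ge c2^{-k}\mathrm{Id}$ on $B$, and $\psi_k$ converges in $C^1(\bar B)$ to a convex $\psi$ with
$$|\nabla\psi-\nabla\psi_k|\le C\varepsilon_kr_k\|A_k\|^{1/2}.\tag{2.8}$$

Let $Q=\nabla\psi$, let $u,u'\in\bar B$, and put $t=|Q(u)-Q(u')|$. The last two bounds give $|u-u'|\le C2^kt+C2^{-k}r$ for every $k$. Optimizing in $k$,
$$|u-u'|\le C\sqrt{rt}.\tag{2.9}$$
In particular $\psi$ is strictly convex. Since $Q=\nabla\psi_*$ near $\partial B$, the Jordan–Brouwer theorem gives $Q(B)=\nabla\psi_*(B)$.

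*Step 4: the density.* By weak continuity of Monge–Ampère measures,
$$\det D^2\psi=f:=\det D^2\psi_0+\sum_{k,z}h_{k,z}.$$
Here $h_{k,z}$ is the change of determinant caused by the summand at $z$. Because $\det A_{k+1}=\det A_k$, it is supported in the shell $r_k/2\le|u-z|_k\le 3r_k/4$. All these shells are disjoint.

With $l=2^{-k}r_k$, we have $|h_{k,z}|\le C\varepsilon_k$ and $|\nabla h_{k,z}|\le C\varepsilon_k/l$. Distinguishing $l\le\sqrt t$ from $l>\sqrt t$, (2.2) gives $\omega(l)\min(1,t/l)\le C\omega(t)$. Therefore $[\sum h_{k,z}]_\omega\le C\sqrt r$.

On $Q(\bar B)$, which has diameter $O(r)$, the image of $\mathrm U_d$ has density $p=(\varrho_d/f)\circ Q^{-1}$. The functions $\varrho_d$, $\det D^2\psi_0$ and $p_*$ have bounded Lipschitz constants on the sets involved. By (2.9) and (2.2), $[p-p_*]_\omega\le C\sqrt r$ on $Q(\bar B)$. The difference vanishes near the boundary of this set and outside it, so the bound is global. For small $r$ we get $[p-p_*]_\omega\le\kappa/2$ and $|p-p_*|\le\kappa p_*$.

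*Step 5: pinholes.* Let $u=\tau s$ lie in a cell of every generation, and let $e\ne s$ be a unit vector. There is an inner product in which $e$ and $s$ form an obtuse angle. So some $A\in\mathcal M$ satisfies $\langle A^{-1}e,s\rangle<0$.

Take a subsequence along which $A_k\to A$. The point $u$ is within $r_k/4$ of the center of its $k$th cell in the norm $|\cdot|_k$. By (2.8),
$$\frac{Q(u+r_ky)-Q(u)}{r_k}\longrightarrow Ay$$
uniformly for $y$ near $0$. Fix a small $t>0$. Brouwer's fixed point theorem gives $y_k\to tA^{-1}e$ with $Q(u+r_ky_k)=Q(u)+r_kte$. For large $k$ we have $|u+r_ky_k|<\tau$. Hence $Q(u)$ is a pinhole.

*Step 6: all orders.* Let $(\tau_i)_{i\in\mathbb Z}$ increase from $0$ to $1$, and choose disjoint nonempty open sets $V_i\subset\mathbb S$. For the annulus $\tau_i\le|u|\le\tau_{i+1}$, the intervals $J_0(z_0)$ have half-length at least $\lambda r$, for some $\lambda>0$.

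Take centers in this annulus with norms $\tau_i,\tau_i+\lambda r,\tau_i+2\lambda r,\dots$, and let their directions cycle through a fixed set of more than $2\Lambda/\lambda$ points of $V_i$. The intervals $J_0$ cover $[\tau_i,\tau_{i+1}]$. For $r=r(i)$ small, the balls $B$ are disjoint and lie in $\{\rho s:s\in V_i,\ \tau_{i-1}<\rho<\tau_{i+2}\}$.

Perform all these modifications. They are locally finite off the origin, and the resulting potential is convex as a pointwise limit of convex functions. Its gradient is injective on $\mathbb B\setminus\{0\}$, with unchanged range. The changes of density have disjoint supports, so their sum satisfies the stated bounds. ∎

The second construction prescribes an entire contour.

**Proposition 2.5.** *Let $\omega$ be a logarithmic modulus, or let $\omega\equiv1$. Let $G$ be bounded and continuous on $\mathbb R^d$, positive on $\mathbb S$, and such that*
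$$|G(x+h)+G(x-h)-2G(x)|\le C|h|\,\omega(|h|)\qquad(0<|h|\le1).\tag{2.10}$$
*For each $\tau\in(0,1)$, there is a regular $\mathrm P$ with $\mathcal X=\mathbb R^d$, with $p$ and $1/p$ locally bounded and $p\in C^\omega_{\rm loc}$, such that*
$$Q(\tau s)=G(s)s\quad(s\in\mathbb S),\qquad\mathcal R_\tau=\{\rho s:s\in\mathbb S,\ 0\le\rho\le G(s)\}.$$
*If $G$ is smooth, so is $p$.*

*Proof.* Write $\Sigma=\{G(s)s:s\in\mathbb S\}$.

*Step 1: a regularized distance to $\Sigma$.* Let $\chi$ be an even smooth probability density supported in $B_{1/2}$. Put $\chi_t=|t|^{-d}\chi(\cdot/t)$, $G_t=G*\chi_t*\chi_t$ and $G_0=G$. The kernels $\partial_t\chi_t$, $\partial_t^2\chi_t$ and $D^2\chi_t$ are even and have mean zero. So (2.10) gives, for $0<|t|\le1/2$,
$$|\partial_tG_t|\le C\omega(|t|),\qquad|D^2G_t|+|\nabla\partial_tG_t|+|\partial_t^2G_t|\le C\frac{\omega(|t|)}{|t|}.\tag{2.11}$$
For the mixed derivative, we let the gradient fall on the other factor $\chi_t$.

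Integrating in $t$ gives $|\nabla G_t|\le C\log(1/|t|)$. Together with the bound on $\partial_tG_t$, this shows that the $G_t$ are uniformly Hölder of every exponent less than $1$. All third derivatives in $(x,t)$ are $O(|t|^{-3})$.

Put $g(x,t)=G_t(x/|x|)$. Take $L\ge2\sup|\partial_tg|$, and define $\delta(x)$ by
$$|x|=g(x,\delta)+L\delta\tag{2.12}$$
on a thin shell $N=\{|\delta|<t_0\}$ around $\Sigma=\{\delta=0\}$. The function $\delta$ is smooth off $\Sigma$ and Hölder of every exponent less than $1$. Off $\Sigma$ it satisfies $|\nabla\delta|\le C\log(1/|\delta|)$. Hence
$$\varphi(x)=\tau|x|+\tfrac12\delta(x)^2$$
is $C^1$ on $N$, and $\nabla\varphi(G(s)s)=\tau s$.

*Step 2: the Hessian of $\varphi$.* Fix $x\in N\setminus\Sigma$ and $\xi\in\mathbb R^d$. Let $s=x/|x|$, let $\xi'$ be the component of $\xi$ orthogonal to $s$, and put $\lambda=\langle\nabla\delta,\xi\rangle$ and $a=L+\partial_tg$. Since $g$ is homogeneous of degree $0$ in $x$, differentiating (2.12) gives $\langle s,\xi\rangle=a\lambda+\langle\nabla g,\xi'\rangle$ and
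$$aD^2\delta[\xi,\xi]=\frac{|\xi'|^2}{|x|}-D^2g[\xi',\xi']+\frac{2\langle s,\xi\rangle\langle\nabla g,\xi'\rangle}{|x|}-2\lambda\langle\nabla\partial_tg,\xi'\rangle-\lambda^2\partial_t^2g.$$
By (2.11), with $C$ independent of $L$,
$$\big|\delta\,D^2\delta[\xi,\xi]\big|\le\frac CL\big(\omega(|\delta|)+L|\delta|\log^2|\delta|\big)\big(|\xi'|^2+\lambda^2\big).$$

Choose $L$ large, and then $t_0$ so small that $Lt\log^2t\le\omega(t)$ for $t<t_0$. Then
$$D^2\varphi[\xi,\xi]=\frac\tau{|x|}|\xi'|^2+\lambda^2+\delta\,D^2\delta[\xi,\xi]$$
is positive definite. The linear map $\xi\mapsto(\xi',\lambda)$ has determinant $1/a$, so
$$\det D^2\varphi=L^{-2}(\tau/|x|)^{d-1}(1+H),\qquad|H|\le C\omega(|\delta|)/L\le1/2.\tag{2.13}$$

Extend $H$ by $0$ on $\Sigma$. Both $H$ and $\delta\nabla\delta$ are $O(\omega(|\delta|))$, and their derivatives are $O(|\delta|^{-M})$ for some $M\ge1$. These bounds place them in $C^\omega_{\rm loc}(N)$. To see this, consider a short segment of length $t$. If $|\delta|\ge t^{1/(2M)}$ on the segment, their oscillation there is $O(\sqrt t)$. Otherwise $|\delta|\le Ct^{1/(2M)}$ on the whole segment, and their size is $O(\omega(Ct^{1/(2M)}))$. In both cases (2.2) applies.

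*Step 3: the Legendre transform.* We have $\varphi\ge\tau|x|$, with equality on $\Sigma$. Together with Step 2, this gives $\varphi$ a local supporting affine function at every point, so $\varphi$ is locally convex. A segment on which $\varphi$ is affine would have to lie in $\Sigma$ and be radial, which is impossible. Thus $\nabla\varphi$ is locally injective.

It is also injective on the compact set $\Sigma$. By invariance of domain, it maps a neighborhood of $\Sigma$ homeomorphically onto a neighborhood of $\tau\mathbb S$. On the latter, define
$$\psi_1(\nabla\varphi(x))=\langle x,\nabla\varphi(x)\rangle-\varphi(x).$$
This function is $C^1$ and locally strictly convex, with $\nabla\psi_1=(\nabla\varphi)^{-1}$. Off $\tau\mathbb S$ it is smooth, with positive definite Hessian. On $\tau\mathbb S$ it vanishes and has positive radial derivative. Hence $\psi_1<0$ on $(\tau-b)\mathbb S$ for a small $b>0$.

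*Step 4: extension to the ball.* Choose a smooth $\Psi$ on $(0,1)$ with $\Psi''>0$, $\Psi'(\rho)=\beta\rho^{1/d}$ for $\rho\le\tau$, and $\Psi'(1-)=\infty$, such that
$$\Psi(\tau)<0,\qquad\Psi(\tau\pm b)>\max_{(\tau\pm b)\mathbb S}\psi_1.$$
It suffices to take $|\Psi(\tau)|$ and $\beta$ small, and $\Psi$ steep after $\tau$.

On the annulus $\big||u|-\tau\big|\le b$, put $\psi=\widetilde\max(\psi_1,\Psi(|u|))$, where $\widetilde\max$ is the convolution of the maximum with a narrow even mollifier. Elsewhere put $\psi=\Psi(|u|)$. The definitions agree near the edges of the annulus, and $\psi=\psi_1$ near $\tau\mathbb S$. The Hessian of a regularized maximum dominates a convex combination of the two Hessians. So $\psi$ is smooth with positive definite Hessian off $\tau\mathbb S\cup\{0\}$, and $\nabla\psi$ is a homeomorphism of $\mathbb B$ onto $\mathbb R^d$.

Let $\mathrm P$ be the image of $\mathrm U_d$ under $\nabla\psi$. Its density is constant near $0$, and smooth and positive off the null set $\Sigma$. Near $\Sigma$ it equals $\varrho_d(\nabla\varphi)\det D^2\varphi$, so Step 2 gives the asserted bounds and modulus. The region $\mathcal R_\tau$ is the topological ball bounded by $\Sigma$. Finally, if $G$ is smooth, then $G_t(x)$ is smooth across $t=0$, and so are $\delta$ and $p$. ∎

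We apply this to a lacunary series, using the following theorem of Salem and Zygmund [17]. If $(a_k)$ is bounded and $\sigma_n^2=\frac12\sum_{k\le n}a_k^2\to\infty$, then $\sigma_n^{-1}\sum_{k\le n}a_k\cos(2^kt)$ is asymptotically standard normal under normalized Lebesgue measure on any subset of $[0,2\pi]$ of positive measure. In particular, for almost every $t$, the partial sums are unbounded above and below.

**Lemma 2.6.** *Let $\omega$ be logarithmic and fail $(\mathrm D_2)$. There is a function $G$ as in Proposition 2.5 for which $Q(\tau s)$ is a pinhole for almost every $s\in\mathbb S$, and $\mathcal H^{d-1}(\mathcal C_\tau)=\infty$.*

*Proof.* Let $a_k=\omega(2^{-k})$, so that $\sum a_k^2=\infty$. For indices $i(k)\in\{1,\dots,d\}$ to be chosen, and with $(\mathbf e_i)$ the canonical basis, put
$$G(x)=1+a_1+\sum_{k\ge1}a_k2^{-k}\sin(2^kx_{i(k)}),\qquad V_n(x)=\sum_{k\le n}a_k\cos(2^kx_{i(k)})\,\mathbf e_{i(k)}.$$
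The second difference of $G$ is at most $\sum a_k\min(2^{2-k},2^k|h|^2)$. Splitting at $2^k=|h|^{-1/2}$ bounds this by $C|h|\big(\sqrt{|h|}+\omega(\sqrt{|h|})\big)$, so (2.10) holds. Splitting the series at $k=n$ also gives
$$|G(x+h)-G(x)-\langle V_n(x),h\rangle|\le C(2^n|h|^2+2^{-n}).\tag{2.14}$$

We take $i(k)\equiv j\pmod d$ on consecutive blocks $n_{j-1}<k\le n_j$, with $n_0=0$. Let $b_j=\sum_{k\le n_{j-1}}a_k$. Each coordinate of a uniform point $s\in\mathbb S$ has an absolutely continuous law. We can therefore choose $n_j$ so large that, with probability at least $1-2^{-j}$, the partial sums of $a_k\cos(2^ks_{i(k)})$ within block $j$ rise above $j(1+b_j)$ and also fall below $-j(1+b_j)$.

By the Borel–Cantelli lemma, for almost every $s$ this happens in all sufficiently late blocks. In such a block, with index $i$, the maximum of $\langle V_n(s),\xi\rangle$ is at least $j(1+b_j)|\xi_i|-b_j|\xi|$. Hence, for almost every $s$,
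$$\limsup_n\,\langle V_n(s),\xi\rangle=+\infty\quad\text{for all }\xi\ne0.\tag{2.15}$$

Fix such an $s$ and a unit vector $e\ne s$. If $e=-s$, the ray from $G(s)s$ enters the region at once. Otherwise, let $e'\ne0$ be the component of $e$ orthogonal to $s$, and put $y_n=G(s)s+2^{-n}e$. Then
$$y_n/|y_n|=s+2^{-n}e'/G(s)+O(4^{-n}).$$
Since $|V_n|\le Cn$, (2.14) gives
$$G(y_n/|y_n|)-|y_n|=2^{-n}\big(\langle V_n(s),e'\rangle/G(s)+O(1)\big).$$
This is positive for infinitely many $n$, so $G(s)s$ is a pinhole.

By (2.14) and (2.15), $G$ has no finite derivative at such an $s$ along any great circle. Suppose that $\mathcal H^{d-1}(\mathcal C_\tau)<\infty$. On the part of $\mathcal C_\tau$ where $|s_1|\le1/2$, apply Eilenberg's inequality [7, 2.10.25] to the Lipschitz map $x\mapsto(x_2,\dots,x_d)/|(x_2,\dots,x_d)|$. It shows that the arc of $\mathcal C_\tau$ over almost every meridian of this zone has finite length; for $d=2$ this is immediate. Along those meridians $G$ has bounded variation, and so is differentiable almost everywhere. By Fubini's theorem, this is a contradiction. ∎

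### 2.4 Main result

**Theorem 2.7.** *Let $d\ge2$ and let $\omega$ be a modulus.*

*(i) Under $(\mathrm D_1)$, every region $\mathcal R_\tau$ of every $\mathrm P\in\mathcal P_\omega$ is lighthouse convex.*

*(ii) Under $(\mathrm D_2)$, for every $\mathrm P\in\mathcal P_\omega$ and every $\tau\in(0,1)$, we have $\mathcal H^{d-1}(\mathcal C_\tau)<\infty$. The points of $\mathcal C_\tau$ that are not lighthouse points form an $\mathcal H^{d-1}$-null set, and so do their signs.*

*(iii) If $\omega$ is logarithmic and $(\mathrm D_1)$ fails, there is $\mathrm P\in\mathcal P_\omega$, with $\mathcal X=\mathbb R^d$, every contour of which contains a pinhole. In particular, none of its regions is lighthouse convex.*

*(iv) If $\omega$ is logarithmic and $(\mathrm D_2)$ fails, then for each $\tau\in(0,1)$ there is $\mathrm P\in\mathcal P_\omega$, with $\mathcal X=\mathbb R^d$, such that $\mathcal H^{d-1}(\mathcal C_\tau)=\infty$ and $Q(\tau s)$ is a pinhole for almost every $s\in\mathbb S$.*

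*Proof.* Let $\mathrm P\in\mathcal P_\omega$. The right-hand side of (2.1) is positive and continuous, and $\psi$ is strictly convex. By [2], $Q$ is Hölder continuous near $\tau\mathbb S$, with some exponent $\alpha>0$. The right-hand side of (2.1) then has modulus $\omega(Ct^\alpha)+\min(t,1)$ there. This modulus satisfies $(\mathrm D_1)$ or $(\mathrm D_2)$ whenever $\omega$ does, so Theorem 2.3 applies with $\Gamma=\tau\mathbb S$.

Under $(\mathrm D_1)$, $\Theta_\psi$ is bounded on $\tau\mathbb S$, and Lemma 2.1 gives (i).

Under $(\mathrm D_2)$, $\Theta_\psi$ is finite almost everywhere on $\tau\mathbb S$, so almost every sign gives a lighthouse point. By (2.4), the difference quotients of $Q$ on $\tau\mathbb S$ are bounded in $L^n$. Thus $Q\in W^{1,n}(\tau\mathbb S)$ for every $n$. For $n>d-1$, a continuous $W^{1,n}$ map on a $(d-1)$-dimensional manifold sends null sets to $\mathcal H^{d-1}$-null sets and satisfies the area formula [15]. This proves (ii).

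Part (iii) is Proposition 2.4 with $\mathrm P_*$ Gaussian. Part (iv) follows from Proposition 2.5 and Lemma 2.6. ∎

The distributions in (iii) and (iv) satisfy the assumptions of both [6] and [9]. Under those assumptions, therefore, Lemma 3.4 of [6] cannot be improved even from one escaping ray to two.

## 3. Some further consequences

We first record that the hypothesis of the hypersurface estimate is itself optimal.

**Corollary 3.1.** *If $\omega$ is logarithmic and fails $(\mathrm D_2)$, there are $\psi$, $f$ and a sphere $\Gamma$ satisfying the other hypotheses of Theorem 2.3, with $\Theta_\psi=\infty$ almost everywhere on $\Gamma$.*

*Proof.* Take the potential from Theorem 2.7(iv) and $\Gamma=\tau\mathbb S$. Since $Q$ is Hölder near $\Gamma$, (2.1) and (2.2) give $f\in C^\omega_{\rm loc}$ there. By Lemma 2.1, $\Theta_\psi(u)=\infty$ whenever $Q(u)$ is a pinhole. ∎

Next, "every order" in (iii) and "almost every sign" in (iv) cannot be achieved together.

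**Proposition 3.2.** *If $\mathrm P$ is regular, then for almost every $\tau$, $Q(\tau s)$ is a lighthouse point for almost every $s$.*

*Proof.* By Alexandrov's theorem and (2.1), at almost every $u$ the function $\psi$ has a second-order expansion with positive definite Hessian. At such a point $\Theta_\psi(u)<\infty$. Lemma 2.1 and Fubini's theorem conclude the proof. ∎

We end with the size of the cones. Narrow cones are rare under $(\mathrm D_2)$, but no amount of smoothness gives a universal angle.

**Proposition 3.3.** *Fix $\tau\in(0,1)$.*

*(i) Let $\mathrm P\in\mathcal P_\omega$, with $\omega$ satisfying $(\mathrm D_2)$. The signs $s$ for which $Q(\tau s)$ has no escaping cap of radius $\rho$ have measure $O(\rho^n)$ as $\rho\to0$, for every $n$.*

*(ii) For every $\rho>0$, there is a smooth positive density on $\mathbb R^d$ such that some point of $\mathcal C_\tau$ has no escaping cap of radius $\rho$.*

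*Proof.* For (i), Lemma 2.1 forces $\Theta_\psi(\tau s)\ge c\rho^{-1/2}$ at such signs. Apply Theorem 2.3 and Markov's inequality.

For (ii), apply Proposition 2.5 to a smooth $G$ with $1\le G\le2$, equal to $1$ at some $s_0\in\mathbb S$ and to $2$ outside $B_\varepsilon(s_0)$. A ray escaping from $s_0$ must cross $2\mathbb S$ within $2\varepsilon$ of $2s_0$. Its direction is therefore within $O(\varepsilon)$ of $s_0$, and it suffices to take $\varepsilon$ small. ∎
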